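# Lower bounds for exact reformulations of nonconvex NLPs involving bilinear terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced RLT constraints of Liberti and Pantelides remove bilinear terms from a nonconvex program without changing its feasible region. We ask how many nonlinear terms must remain under any exact reformulation in their standard form, with any number of auxiliary variables and linear constraints. Univariate functions are assumed to be tame, as powers, exponentials and logarithms are. We prove that if a problem has $K$ nonlinear terms, its costs and right-hand sides are affine in some parameters, and its optimal value is attained and is a $C^3$ function of them, then the third derivative of that function is a limit of sums of $K$ products of three linear forms. No constraint qualification is needed. For blending problems with $n$ pools, $n$ qualities and $n$ products, reduced RLT leaves $n^3$ terms. We show that the least possible number is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication, for every instance whose data satisfy a simple regularity condition. In contrast, for the graph of almost every system of at least $d$ quadratic functions on a $d$-dimensional polytope, reduced RLT is optimal within a factor of 6.

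**Keywords:** Global optimization, bilinear, exact reformulation, RRLT constraints, pooling, border rank.

## 1. Introduction

We study the number of nonlinear terms needed to write a nonlinear program (NLP) in the standard form of (Smith and Pantelides, 1999):

$$
\begin{aligned}
[P]:\quad \min_z\ & c^Tz\\
& Az=b && (1)\\
& z_i=z_jz_k && (2)\\
& z_i=z_j/z_k && (3)\\
& z_i=\varphi(z_j) && (4)\\
& z_i\in I_i\quad \forall i\le N. && (5)
\end{aligned}
$$

Here $z\in\mathbb R^N$, and each $I_i$ is an interval, not necessarily closed or bounded. There may be several constraints of each of the types (2)–(4), and each counts as one *nonlinear term*. Linear inequalities are included through slack variables. We also allow variables with bounded intervals to be declared integer, at no charge.

Throughout, the functions $\varphi$ are *tame*, meaning definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This covers powers, exponentials, logarithms, absolute values, analytic functions on compact intervals, and their compositions. Some such restriction is necessary (Example 4.4).

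An *exact reformulation* of a set $F\subseteq\mathbb R^n$ is a system (1)–(5) whose solution set projects onto $F$. Let $\nu(F)$ be the least number of nonlinear terms in such a system. Its linear part may be arbitrarily large.

Liberti and Pantelides (2006) multiply linear equations by variables and use the resulting *reduced RLT* (RRLT) constraints to discard bilinear terms. The method was developed further in (Liberti, 2005) and (Sherali et al., 2012). When all multiplications are made, only products of nonbasic variables need to be kept, which leaves at most $\binom{d+1}2$ terms for a problem with $d$ degrees of freedom. These are upper bounds on $\nu$. We determine how far they can be improved in two cases.

- For the blending model on which the method was tested, with $n$ pools, qualities and products, RRLT leaves $n^3$ terms. Suppose that the lower flow bounds are zero, the capacities are positive, and every specification is interior to the range of qualities of every pool. Then $\nu=n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication (Theorem 5.1). It is now known that $\omega\le 9/4$ (OpenAI, 2026; Li, 2026).
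- For the graph of almost every system of $m\ge d$ quadratic functions on a $d$-dimensional polytope, $\nu\ge\frac16\binom{d+1}2$ (Theorem 4.3). For $m=d$ this is a quadratic lower bound for a set in $2d$ dimensions.

The upper bound for blending is a direct application of fast matrix multiplication. The main contribution is the general lower bound, Theorem 3.2, from which both statements follow.

The closest earlier results belong to algebraic complexity. Strassen (1973) showed that divisions do not help in computing quadratic maps. Bürgisser (2004) bounded the approximative complexity of a polynomial in terms of its degree and the cost of deciding its graph by a deterministic or randomized computation tree. He uses a perturbation argument, which he also credits to Lickteig. Andrews (2022) transferred border rank bounds to circuits vanishing on matrices of low rank. In these models, every intermediate quantity is computed explicitly from the input. The auxiliary variables of a reformulation need only exist, and may be determined by singular equations and inequalities. We borrow the idea of perturbing and passing to a limit, and apply it to a penalized optimization problem. We have not found the resulting bounds in the literature.

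Section 2 introduces the notions of rank that we need, and Section 3 proves the general bound. Sections 4 and 5 apply it to quadratic systems and to blending. Section 6 shows that, for cubic value functions, it is the exact threshold for arbitrarily accurate approximation by bilinear models of bounded size.

## 2. Basic concepts

A general reformulation has two freedoms that RRLT does not use.

**2.1 Example**

Consider $w_1=x_1y_1-x_2y_2$ and $w_2=x_1y_2+x_2y_1$ on a box. No linear equation links the factors, so RRLT keeps four products. The three products $x_1y_1$, $x_2y_2$ and $(x_1+x_2)(y_1+y_2)$ suffice. The first freedom is to multiply new linear forms.

The second is to impose equations implicitly. The system $u_1=z_1^2$, $u_2=z_2^2$, $u_1+u_2=0$ forces $z_1=z_2=0$, although its linearization at that point leaves $z_1,z_2$ free. Many equations can be merged into one sum of squares in this way, and the expanded sum might be cheap to represent. We therefore cannot obtain a lower bound simply by differentiating the constraints and solving.

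We differentiate the optimal value instead. Let $[P_\theta]$ be problem $[P]$ with $c=c(\theta)$ and $b=b(\theta)$ affine in $\theta\in\mathbb R^s$, all other data being fixed. Write $v(\theta)$ for its optimal value. Where $v$ is $C^3$, its cubic Taylor form is

$$T_\theta v(h)=\frac16\,\frac{d^3}{dt^3}v(\theta+th)\Big|_{t=0}.$$

Given an exact reformulation of $F$, we can append linear equations and a linear objective in the coordinates of $F$. This produces problems $[P_\theta]$ with no further nonlinear terms, whose value depends only on $F$.

Let $\Sigma_K$ be the set of cubic forms on $\mathbb R^s$ that are sums of $K$ products of three real linear forms, zero summands being allowed. The *border Chow rank* $\underline\chi(\kappa)$ of a cubic form $\kappa$ is the least $K$ such that $\kappa$ lies in the closure $\overline{\Sigma_K}$.

The *rank* $R(\beta)$ of a real trilinear form $\beta(x,x',x'')$ is the least number of summands $\ell(x)\ell'(x')\ell''(x'')$, with $\ell,\ell',\ell''$ linear, needed to express it. Its *border rank* $\underline R(\beta)$ is the least $K$ such that $\beta$ is a limit of forms of rank at most $K$. Viewing $\beta$ as a cubic in all its variables, we have

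$$\underline R(\beta)\le 4\,\underline\chi(\beta).\tag{6}$$

To see this, use the identity

$$24\,\ell_1\ell_2\ell_3=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(\ell_1+\sigma\ell_2+\sigma'\ell_3)^3 .$$

The trilinear part of the cube of a linear form has rank at most one. Taking the trilinear part is a continuous linear operation that fixes $\beta$, and (6) follows.

We write $R(a,b,c)$ and $\underline R(a,b,c)$ for the rank and border rank of the form $\operatorname{tr}(XYC)$, which describes the product of an $a\times b$ matrix $X$ and a $b\times c$ matrix $Y$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$, and

$$R(n,n,n)=n^{\omega+o(1)},\qquad \underline R(a,b,c)\ge(abc)^{\omega/3}.\tag{7}$$

The inequality is Bini's theorem; see (Bürgisser et al., 1997, Chapters 15 and 20).

Finally, we use the following properties of sets and maps definable in $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1996, Section 4).

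- **(D1)** Definability is preserved by first-order formulas. A definable family of non-empty sets has a definable selection.
- **(D2)** The boundary of a definable set has measure zero. A definable map on an open set is $C^3$ outside a closed definable set of measure zero.
- **(D3)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

## 3. Fundamental properties

We first show that a small definable function has small third derivatives at most points. This is a familiar device in tame geometry (Yomdin and Comte, 2004).

Let $V\subset\mathbb R^s$ be an open box with sides of length at most 1, and let $u:V\to\mathbb R$ be definable. Let $V_u$ be the set of points near which $u$ is $C^3$. It is open and has full measure in $V$. For a multi-index $\alpha$ with $|\alpha|\le2$, an index $i\le s$, and $\eta,\eta'>0$, consider the set

$$\{\theta\in V_u \mid |\partial^\alpha u(\theta)|\le\eta\ \wedge\ |\partial_i\partial^\alpha u(\theta)|>\eta'\}.\tag{8}$$

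Let $M(u)$ be the least positive integer such that every set (8) meets every line parallel to the corresponding axis $i$ in at most $M(u)$ connected components. By (D1) and (D3), $M(u)$ is finite, and it stays bounded as $u$ ranges over a definable family.

**3.1 Lemma**

*If $M(u)\le M$, $|\alpha|=3$ and $\eta,\delta>0$, then*

$$\operatorname{vol}\{\theta\in V_u \mid |\partial^\alpha u(\theta)|>(2M/\delta)^3\eta\}\le\operatorname{vol}\{\theta\in V \mid |u(\theta)|>\eta\}+3\delta .$$

*Proof.* On each component of the intersection of (8) with a line parallel to axis $i$, the function $\partial^\alpha u$ is monotone, with slope exceeding $\eta'$ in absolute value. The component thus has length at most $2\eta/\eta'$. By Fubini's theorem, (8) has volume at most $2M\eta/\eta'$.

Now take $|\alpha|=3$, and set $\eta_j=(2M/\delta)^j\eta$. Choose derivatives $u_0=u,u_1,u_2,u_3=\partial^\alpha u$, each a first partial derivative of the preceding one. If $|u_0|\le\eta_0$ and $|u_3|>\eta_3$ at a point, then $|u_j|\le\eta_j$ and $|u_{j+1}|>\eta_{j+1}$ there for some $j\in\{0,1,2\}$. Each of these three conditions defines a set of volume at most $\delta$. □

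**3.2 Theorem**

*Let $[P_\theta]$ have $K$ nonlinear terms. Suppose that its minimum is attained for all $\theta$ in an open set $U$, and that $v$ is $C^3$ on $U$. Then*

$$\underline\chi(T_\theta v)\le K\qquad\forall\theta\in U.$$

*Proof.* The form $T_\theta v$ is continuous in $\theta$ and $\overline{\Sigma_K}$ is closed. It therefore suffices to find one point with $T_\theta v\in\overline{\Sigma_K}$ in every open box $V\subseteq U$. We may shrink $V$ freely, and we assume that its sides have length at most 1.

*Step 1: reduction to smooth constraints on a compact set.* The integer variables take finitely many values, so the problem is definable. By (D1), there is a definable optimal solution $z^*(\theta)$. By (D2), we may assume that it is continuous on $V$. Its integer coordinates are then constant.

For each $j$, let $E_j$ be a finite set containing $0$ and the finite endpoints of $I_j$. Enlarge it so that every function $\varphi$ applied to $z_j$ is $C^3$ near each point of its domain outside $E_j$. This is possible by (D2) and (D3).

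If $z_j^*$ is constant on $V$, let $J_j$ consist of its value. Otherwise $z_j^*$ takes a value outside $E_j$. Choose a compact interval $J_j\subseteq I_j$ around this value, missing $E_j$, near which all these functions are $C^3$. Shrink $V$ so that $z_j^*(V)\subseteq J_j$.

Replace each $I_j$ by $J_j$. This only shrinks the feasible set and keeps $z^*(\theta)$ feasible, so $v$ is unchanged on $V$. The integrality conditions are now redundant. A univariate term whose argument is fixed becomes a linear equation. No denominator can vanish, so each fractional term can be rewritten as a bilinear one.

Decreasing $K$ if necessary, we have

$$v(\theta)=\min\{c(\theta)^Tz \mid z\in\Pi(\theta),\ g_1(z)=\dots=g_K(z)=0\},$$

where $\Pi(\theta)=\{z\in\prod_jJ_j\mid Az=b(\theta)\}$ is a non-empty polytope. Each $g_e$ has the form $z_i-z_jz_k$ or $z_i-\varphi(z_j)$, and is $C^3$ near $\prod_jJ_j$.

*Step 2: penalization.* For $\rho>0$, let

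$$v_\rho(\theta)=\min_{z\in\Pi(\theta)}\ c(\theta)^Tz+\frac\rho2\sum_{e=1}^K g_e(z)^2 .$$

This function is definable jointly in $(\rho,\theta)$, and $v_\rho\le v$. For fixed $\theta$, compactness shows that minimizers satisfy $\sum_e g_e^2=O(1/\rho)$. Their accumulation points as $\rho\to\infty$ are thus feasible, and so $v_\rho(\theta)\to v(\theta)$.

*Step 3: for fixed $\rho$, we have $T_\theta v_\rho\in\Sigma_K$ for almost every $\theta\in V$.* Choose a definable minimizer $z(\theta)$. By (D2), almost every $\theta$ has a neighbourhood on which $z(\cdot)$ is $C^3$ and the set of active bounds is constant. Fix such a point, and let $G$ index the coordinates that are at a bound. Define

$$\mu_e(\theta)=\rho\,g_e(z(\theta)),\qquad \Phi(\theta,z,\mu)=c(\theta)^Tz+\sum_e\mu_eg_e(z)-\frac{\|\mu\|^2}{2\rho}.$$

For a direction $h$ and small $t$, put

$$\gamma(t)=\big(\theta+th,\ z(\theta+th),\ \mu(\theta+th)\big).$$

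Then $v_\rho(\theta+th)=\Phi(\gamma(t))$. Consider the fixed subspace

$$W=\{0\}\times\{y\in\mathbb R^N\mid Ay=0\ \wedge\ y_j=0\ \forall j\in G\}\times\mathbb R^K .$$

We claim that

$$D\Phi(\gamma(t))[\xi]=0\qquad\forall\xi\in W.\tag{9}$$

In the $\mu$ directions, this is the definition of $\mu$. In the $z$ directions, it is the first-order optimality condition for the penalized problem, since small steps along both $y$ and $-y$ stay in the polytope. Differentiating (9) in $t$ gives

$$D^2\Phi(\gamma(t))[\gamma'(t),\xi]=0\qquad\forall\xi\in W.\tag{10}$$

The quantities $\theta+th$ and $Az(\theta+th)=b(\theta+th)$ are affine in $t$, and the coordinates in $G$ are constant. Hence $\gamma''$ and $\gamma'''$ lie in $W$. By the chain rule, (9) and (10),

$$(\Phi\circ\gamma)'''=D^3\Phi[\gamma',\gamma',\gamma']+3D^2\Phi[\gamma',\gamma'']+D\Phi[\gamma''']=D^3\Phi[\gamma',\gamma',\gamma'].\tag{11}$$

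Write $\dot z_j$ and $\dot\mu_e$ for the components of $\gamma'(0)$. They are linear forms in $h$. The first and last summands of $\Phi$ have degree at most two and contribute nothing to (11). The summand $\mu_eg_e$ contributes

$$-6\,\dot\mu_e\,\dot z_j\,\dot z_k\qquad\text{or}\qquad-\big(3\varphi''(z_j)\,\dot\mu_e+\mu_e\varphi'''(z_j)\,\dot z_j\big)\,\dot z_j^{\,2},$$

according as $g_e$ is bilinear or univariate. Either expression is a single product of three linear forms in $h$. This proves Step 3.

*Step 4: passage to the limit.* The functions $u_\rho=v_\rho-v$ form a definable family, so $M(u_\rho)\le M$ for some $M$. They tend to zero pointwise, and hence in measure. Given $\varepsilon,\delta>0$ and $|\alpha|=3$, Lemma 3.1 with $\eta=\varepsilon(\delta/2M)^3$ gives

$$\limsup_{\rho\to\infty}\ \operatorname{vol}\{|\partial^\alpha u_\rho|>\varepsilon\}\le3\delta .$$

As $\delta$ is arbitrary, all third partial derivatives of $u_\rho$ tend to zero in measure. They therefore do so almost everywhere along some sequence $\rho_n\to\infty$. By Step 3, for almost every $\theta\in V$,

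$$T_\theta v=\lim_n T_\theta v_{\rho_n}\in\overline{\Sigma_K}.\qquad\square$$

Identity (11) is an instance of the "$2n+1$ rule" of variational perturbation theory (Gonze, 1995): first derivatives of a stationary point determine the third derivative of the stationary value. It does not require an invertible Hessian. Penalization supplies the multipliers that the original problem may lack.

The constant in Theorem 3.2 is best possible. A cubic $\sum_{e\le K}\ell_e\ell_e'\ell_e''$ is the optimal value of

$$\min\Big\{\sum_e\ell_e''(\theta)w_e\ \Big|\ x_e=\ell_e(\theta),\ y_e=\ell_e'(\theta),\ w_e=x_ey_e\quad\forall e\le K\Big\}.\tag{12}$$

The bound is thus attained by every cubic whose Chow rank equals its border Chow rank.

## 4. Systems of quadratic constraints

### 4.1. Reformulations and tensor rank

For a map $Q$ and a set $D$, write $\Gamma(Q,D)=\{(x,Q(x))\mid x\in D\}$.

**4.1 Theorem**

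*Let $Q:\mathbb R^d\to\mathbb R^m$ be a polynomial map of degree at most two, with homogeneous quadratic part $\hat Q$. If $D\subseteq\mathbb R^d$ has non-empty interior, then*

$$\nu(\Gamma(Q,D))\ge\underline\chi\big(y^T\hat Q(x)\big).$$

*If $Q$ is bilinear, with associated trilinear form $\beta=y^TQ$, and $D$ is a box with non-empty interior, then*

$$\tfrac14\underline R(\beta)\le\nu(\Gamma(Q,D))\le R(\beta).$$

*Proof.* Take an exact reformulation, with $(x,w)$ denoting the coordinates of the graph. Append the equations $x=\xi$ and minimize $y^Tw$, with parameters $\theta=(\xi,y)\in\operatorname{int}D\times\mathbb R^m$. The minimum is attained and equals $y^TQ(\xi)$. Its cubic Taylor form at every point is $y^T\hat Q(\xi)$, so Theorem 3.2 gives the first claim.

The lower bound for bilinear $Q$ now follows from (6). For the upper bound, a rank decomposition of $\beta$ expresses all components of $Q$ as linear combinations of $R(\beta)$ products of linear forms. □

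Künnemann (2018) asks whether Boolean, integer or real matrix products can be verified in nondeterministic time $\tilde O(n^2)$. In the real algebraic model, this is impossible unless $\omega=2$. The following corollary says nothing about the word RAM model in which he works.

**4.2 Corollary**

*Consider a finite algebraic computation tree over $\mathbb R$ with sign tests, whose inputs are $n\times n$ matrices $X,Y,Z$ and any number of real guesses. Suppose that some guess is accepted if and only if $Z=XY$. Then some path performs at least $n^\omega/4$ nonscalar multiplications and divisions.*

*Proof.* Each accepting path defines a system (1)–(5) whose nonlinear terms are its nonscalar operations. The system projects onto the graph of matrix multiplication over a semialgebraic set $D$. Finitely many such sets cover all pairs $(X,Y)$, so one has non-empty interior. Apply the first part of Theorem 4.1, followed by (6) and (7). □

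### 4.2. Dense quadratic systems

**4.3 Theorem**

*Let $\Pi\subset\mathbb R^n$ be a polytope of dimension $d\ge1$. For all quadratic maps $Q:\mathbb R^n\to\mathbb R^m$ outside a set of measure zero,*

$$\frac{m}{3(d+m)}\binom{d+1}2\ \le\ \nu(\Gamma(Q,\Pi))\ \le\ \min\Big\{\binom{d+1}2,\ md\Big\}.$$

*In particular, $\nu=\Theta(d\min\{d,m\})$, and $\nu\ge\frac16\binom{d+1}2$ when $m\ge d$.*

*Proof.* Use $d$ affine coordinates on the affine hull of $\Pi$. Restriction to this hull is a surjective linear map on coefficients, so we may assume $n=d$. The upper bounds follow by introducing all products of two coordinates, or by writing each quadratic form as a signed sum of at most $d$ squares.

The cubics $y^T\hat Q(x)$ form a linear space of dimension $m\binom{d+1}2$, in $d+m$ variables. The set $\Sigma_K$ is a polynomial image of $\mathbb R^{3K(d+m)}$. Its closure is therefore semialgebraic, of dimension at most $3K(d+m)$. If this number is less than $m\binom{d+1}2$, the closure meets our linear space in a set of measure zero. Theorem 4.1 completes the proof. □

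For these systems with $m\ge d$, no exact reformulation improves on the RRLT count by more than a factor of $3(1+d/m)\le6$.

**4.4 Example**

Suppose that arbitrary continuous functions were allowed in (4). Let $\pi:[0,1]\to[0,1]^d$ be a continuous surjection. The constraints

$$x_i=\pi_i(t),\qquad w_j=Q_j(\pi(t)),\qquad t\in[0,1]$$

describe $\Gamma(Q,[0,1]^d)$ with only $d+m$ univariate terms. Thus tameness cannot be weakened to continuity in Theorem 4.3 or Theorem 3.2.

## 5. Pooling and blending problems

The model used by Liberti and Pantelides (2006), taken from (Adhya et al., 1999), has $p$ pools, $l$ qualities and $r$ products. Its variables are the input flows $f_{ij}$ into pool $j$, the flows $x_{jk}$ from pool $j$ to product $k$, and the pool qualities $q_{jw}$. All variables have finite bounds, and the objective is linear in the flows. The constraints are

$$
\begin{aligned}
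\sum_if_{ij}&=\sum_kx_{jk} &&\forall j, && (13)\\
q_{jw}\sum_kx_{jk}&=\sum_i\lambda_{ijw}f_{ij} &&\forall j,w, && (14)\\
\sum_jx_{jk}&\le S_k &&\forall k, && (15)\\
\sum_jq_{jw}x_{jk}&\le Z_{kw}\sum_jx_{jk} &&\forall k,w. && (16)
\end{aligned}
$$

Their standard form has $pl(r+1)$ bilinear terms. Their algorithm removes $pl$ of these and leaves $plr$.

Let $\mathcal F$ be the set of flow vectors $(f,x)$ that are feasible for some $q$. A lower bound on $\nu(\mathcal F)$ applies to every formulation with the same feasible flows, whether it uses qualities, proportions or other variables.

Write $\lambda_{ij},q_j,Z_k\in\mathbb R^l$ for the vectors indexed by $w$. The range of qualities of pool $j$ is

$$\Lambda_j=\operatorname{conv}_i\{\lambda_{ij}\}\cap[q_j^L,q_j^U].$$

We call an instance *regular* if:

- all lower flow bounds are zero;
- all upper flow bounds and all $S_k$ are positive;
- $Z_k\in\operatorname{int}\Lambda_j$ for all $j,k$.

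For example, give each pool $l+1$ inputs whose quality vectors are $0$ and the unit vectors, let $q\in[0,1]$, and take each $Z_k$ positive with coordinate sum less than 1.

**5.1 Theorem**

*Every instance with $r\ge2$ satisfies*

$$\nu(\mathcal F)\le pl+R(l,p,r-1).\tag{17}$$

*Every regular instance satisfies*

$$\nu(\mathcal F)\ge\tfrac14\underline R(l,p',r')\tag{18}$$

*for all positive integers $p',r'$ with $p'+r'\le p$ and $r'<r$. In particular, for every regular instance with $p=l=r=n\ge2$,*

$$\tfrac14\lfloor n/2\rfloor^\omega\le\nu(\mathcal F)\le n^2+R(n,n,n),$$

*so that $\nu(\mathcal F)=n^{\omega+o(1)}$.*

*Proof.* Put $t_{jw}=\sum_i\lambda_{ijw}f_{ij}$, which is linear in the flows.

*Upper bound.* Constraints (14) need $pl$ bilinear terms. The sums $H_{wk}=\sum_jq_{jw}x_{jk}$ with $k<r$ are the entries of the product of an $l\times p$ matrix and a $p\times(r-1)$ matrix. They are therefore linear combinations of $R(l,p,r-1)$ products of linear forms. Summing (14) over $j$ gives the remaining column linearly:

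$$H_{wr}=\sum_jt_{jw}-\sum_{k<r}H_{wk}.$$

Constraints (16) are linear in $H$ and $x$. This proves (17).

*Lower bound.* We use $p'$ pools to form a matrix product, $r'$ pools to measure its entries, and product $r$ to absorb surplus flow.

Choose $\tau>0$ no larger than any upper flow bound, with $p\tau\le S_k$ for all $k$. By regularity, there is a vector $\bar q\in\bigcap_j\operatorname{int}\Lambda_j$ with $\bar q<Z_r$ in every coordinate. The parameters are $\theta=(Y,X,C)$, where

$$Y\in\mathbb R^{p'\times l},\qquad X\in\mathbb R^{p'\times r'},\qquad C\in\mathbb R^{r'\times l}.$$

To an exact reformulation of $\mathcal F$, append the linear equations

$$t_{jw}=\tau Y_{jw},\qquad x_{jk}=\tau X_{jk},\qquad x_{jr}=\tau\Big(1-\sum_{k\le r'}X_{jk}\Big),\qquad x_{p'+k,k}=\tau$$

for $j\le p'$, $k\le r'$ and $w\le l$. Set all other $x_{jk}$ to zero, and minimize

$$-\frac1\tau\sum_{k\le r'}\sum_{w\le l}C_{kw}\,t_{p'+k,w}.$$

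This is a problem $[P_\theta]$ with the same number of nonlinear terms as the reformulation.

Each of the first $p'+r'$ pools has throughput $\tau$, so (14) gives $q_{jw}=t_{jw}/\tau$. In particular, $q_j$ is the $j$th row of $Y$ for $j\le p'$. For $k\le r'$, constraint (16) becomes

$$q_{p'+k,w}\le\hat q_{kw}:=Z_{kw}+\sum_{j\le p'}(Z_{kw}-Y_{jw})X_{jk}.\tag{19}$$

Let $U$ be an open set on which $C$ is positive, $X$ is positive and small, and the rows of $Y$ are close to $\bar q$. We can choose it so that, throughout $U$:

- $\sum_kX_{jk}<1$ for all $j\le p'$;
- the $j$th row of $Y$ lies in $\Lambda_j$ and is below $Z_r$;
- $\hat q_k\in\Lambda_{p'+k}$ for all $k\le r'$.

For $\theta\in U$, all inequalities (19) can hold with equality at once. Indeed, any quality vector in $\Lambda_j$ is produced by input flows in $[0,\tau]$ that sum to $\tau$. The flow bounds and (15) hold by the choice of $\tau$. Product $r$ meets its specification because every pool feeding it does. All remaining products receive no flow, and the remaining pools are empty and can be assigned any quality in $\Lambda_j$.

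Since $C>0$, the minimum is attained and equals

$$v(\theta)=-\sum_{k,w}C_{kw}\hat q_{kw}.$$

This is a polynomial with cubic part

$$\sum_{j,k,w}Y_{jw}X_{jk}C_{kw}=\operatorname{tr}(Y^TXC).$$

Theorem 3.2 and (6) give (18). For the last assertion, take $p'=r'=\lfloor n/2\rfloor$ and use (7). □

With ordinary matrix multiplication, (17) is exactly the RRLT count $plr$. Faster schemes already improve on it for the four problems of (Adhya et al., 1999) tested by Liberti and Pantelides. Table I uses the bounds $R(4,2,3)\le20$, $R(6,2,3)\le30$ and $R(4,2,4)\le26$ of (Hopcroft and Kerr, 1971), and $R(6,3,3)\le40$ of (Smirnov, 2013).

*Table I. Numbers of bilinear terms in exact formulations.*

| Problem | $(p,l,r)$ | Standard form | After RRLT | Bound (17) |
|---|---|---|---|---|
| Example 1 | (2,4,4) | 40 | 32 | 28 |
| Example 2 | (2,6,4) | 60 | 48 | 42 |
| Example 3 | (3,6,4) | 90 | 72 | 58 |
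| Example 4 | (2,4,5) | 48 | 40 | 34 |

## 6. Generalization to approximate reformulations

The number of terms in Theorem 3.2 cannot be undercut in an exact model, however large its linear part. We now find the price of undercutting it approximately.

Fix a non-zero cubic form $\kappa$ on $\mathbb R^s$. Consider problems $[P_\theta]$ with closed intervals, continuous or binary variables, at most $K$ bilinear terms, and no terms of type (3) or (4). Require the minimum to be attained and to lie within $\varepsilon$ of $\kappa(\theta)$ for all $\theta\in V=(0,1)^s$. Let $N_K(\varepsilon)$ be the least number of variables in such a problem. No bound is placed on the coefficients.

**6.1 Theorem**

*If $K\ge\underline\chi(\kappa)$, then $N_K(\varepsilon)\le3\underline\chi(\kappa)$ for all $\varepsilon>0$. If $0\le K<\underline\chi(\kappa)$, then*

$$N_K(\varepsilon)=\Theta(\log(1/\varepsilon))\qquad\text{as }\varepsilon\to0,$$

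*with constants depending on $\kappa$.*

*Proof.* For the first claim, approximate $\kappa$ uniformly on $V$ by a sum of $\underline\chi(\kappa)$ products, and use (12).

The logarithmic upper bound uses the standard binary expansion; see (Beach et al., 2022) for such models. Write

$$\theta_j=\sum_{e\le L}2^{-e}\zeta_{je}+\delta_j,\qquad \zeta_{je}\in\{0,1\},\qquad 0\le\delta_j\le2^{-L}.$$

Copy each $\theta_k$ into a variable. Each product $\zeta_{je}\theta_k$ is represented exactly by its McCormick inequalities. This gives variables $w_{jk}$ within $2^{-L}$ of $\theta_j\theta_k$, using $O(s^2L)$ variables and no bilinear terms. If $\kappa=\sum\kappa_{ijk}\theta_i\theta_j\theta_k$, the objective $\sum\kappa_{ijk}\theta_iw_{jk}$ has error $O(2^{-L})$.

For the lower bound, let $K<\underline\chi(\kappa)$, and take an admissible problem with $N$ variables and value $v$. The function $u=v-\kappa$ is semialgebraic, and $|u|\le\varepsilon$. Theorem 3.2, applied on $V_u$, gives $T_\theta v\in\overline{\Sigma_K}$. Since $\kappa$ lies outside this closed set, there is $\Delta>0$, depending only on $\kappa$, such that

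$$\max_{|\alpha|=3}|\partial^\alpha u(\theta)|\ge\Delta\qquad\forall\theta\in V_u .$$

Apply Lemma 3.1 with $\eta=\varepsilon$ and $\delta=1/(4s^3)$. There are at most $s^3$ multi-indices, so the exceptional sets have total volume at most $3/4$. At a point outside them we obtain

$$\Delta\le\big(8s^3M(u)\big)^3\varepsilon.\tag{20}$$

It remains to show that $M(u)\le2^{O(N)}$. We use effective quantifier elimination (Basu et al., 2006, Theorem 14.16) in the following form. Suppose that a formula involves $\sigma$ polynomials of degree at most $D$, where $D\ge2$, a bounded number of free variables, and a bounded number of quantifier blocks, of sizes $n_1,\dots,n_j$. Then it has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(\sigma D)^{O(n_1\cdots n_j)}$.

The condition $v(\theta)\le t$ says that some feasible $z$ has $c(\theta)^Tz\le t$. Convert this inequality and the finite bounds to equations by adding squared slack variables. Write binary conditions as $z_i^2=z_i$, and sum the squares of all the equations. The result is one quartic equation in $(\theta,t)$ and at most $3N+1$ existentially quantified variables. The epigraph of $v$ thus has a description by $2^{O(N)}$ polynomials of degree $2^{O(N)}$.

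Each set (8) is defined from this epigraph and $\kappa$ by a first-order formula whose size depends only on $s$. A second elimination describes it by $2^{O(N)}$ polynomials of degree $2^{O(N)}$. It therefore meets any line in $2^{O(N)}$ components. Substitution in (20) gives $N=\Omega(\log(1/\varepsilon))$. □

## 7. Concluding remarks

Each bilinear, fractional or tame univariate term contributes one product of three linear forms, up to a limit, to the third derivative of an optimal value. This restricts all exact reformulations at once. On generic dense quadratic systems with at least as many outputs as degrees of freedom, only a constant factor can be gained over RRLT. On regular blending problems with equal numbers of pools, qualities and products, a polynomial factor can be gained, and finding the optimal exponent is the same problem as finding $\omega$.

These results count nonlinear terms. They do not show that a formulation with fewer terms has a tighter relaxation or is solved faster, and the asymptotic bounds on $\omega$ are not intended for problems of practical size.

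Two questions remain open. For a bilinear map, Theorem 4.1 places $\nu$ between a quarter of the border rank and the rank, and we do not know which of these it follows more closely. Also, the quadratic bound in Theorem 4.3 concerns almost all systems and does not exhibit one. Since $\nu\le R$, an explicit family of bilinear maps with superlinear $\nu$ would give an explicit superlinear lower bound on tensor rank.
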